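# Minimax Limits of Delay-Variance Tomography Under Packet Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—Duffield and Lo Presti estimate delay variances inside a multicast tree by combining sample covariances, each formed from the probes that two receivers have in common. We determine how far this can be improved when probes are lost. The tree is known, losses and delays are independent across links and probes, and mean delays are unrestricted. Error is measured in the worst case under given bounds on the second and fourth central moments of cumulative delay. For every tree, all loss rates below one, and every number of probes, we find the minimax mean square error of each link variance, up to a factor depending only on the fourth-moment constant. For cumulative variances, it follows that the worst-case asymptotic variance of the Duffield–Lo Presti estimator is optimal up to such a factor. The number of probes, however, can be reduced polynomially. If $n$ probes suffice for a given small relative error, then pairwise covariances achieve it with $O(n^{3/2})$ probes, and the exponent $3/2$ cannot be lowered. On balanced $b$-ary trees, the probe requirement for the top link has transitions at link transmission probabilities $b^{-1/2}$ and $b^{-2}$.**

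***Index Terms*—Capacity, minimax risk, multicast, packet delay, packet loss, percolation.**

## I. Introduction

### A. Background and Motivation

When link delays are independent, the covariance of the multicast delays at two receivers equals the delay variance on their shared path. Duffield and Lo Presti [6] turned this identity into a nonparametric method of network tomography. They average sample covariances over receiver pairs, with weights that minimize the asymptotic variance.

Loss complicates the method. As noted in [6, Sec. III-C], hardly any probe reaches all receivers of a large tree. Each covariance is therefore computed from the probes common to its own pair of receivers. Theorem 4 of [6] gives the best fixed weights for these covariances as the number of probes tends to infinity.

This leaves two questions. First, an estimator might do much better by adapting to the loss pattern, or by not using covariances at all. Second, the limit need not describe a large lossy tree. A typical pair of receivers may share no probes while the receivers together hold a great deal of data. Both questions call for a lower bound that covers all estimators and all sample sizes.

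### B. Contribution

We prove such a bound and construct an estimator that attains it up to a constant factor. The following observation explains the form of the answer. Let the paths to receivers $i$ and $j$ separate at node $k$, and let $s_k$ be the variance of the delay from the source to $k$. Write $X_i^{(m)}$ for the delay of probe $m$ at $i$.

Since the mean delay at $i$ is unknown, a single measurement there is useless. Suppose, however, that $i$ receives probes 1 and 2, and $j$ receives probes 1 and 3. Then

$$\mathrm E\big[(X_i^{(1)}-X_i^{(2)})(X_j^{(1)}-X_j^{(3)})\big]=s_k. \tag{1}$$

A sample covariance requires the *same two* probes at both receivers, which can be far rarer. We show that triples as in (1) carry a constant fraction of all the worst-case information, on every tree.

Section II specifies the model and defines an explicit quantity $\Psi_k(n)$ from electrical conductances in the tree. Section III shows that no estimator of $s_k$ from $n$ probes has worst-case mean square error of smaller order than $\Psi_k(n)$. Section IV gives the matching estimator. Both results extend to link variances. Section V compares the optimum with the estimators of [6] and establishes the sharp exponent $3/2$. Section VI treats balanced trees, and Section VII concludes. Proofs are in the Appendix.

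### C. Implementation Requirements and Scope

Our estimator needs the topology and upper bounds on the cumulative delay variances, the latter only up to a common scale factor. It does not need the loss rates. Its weights solve a convex quadratic program of size polynomial in the number of observations.

The lower bound uses the fact that mean delays are unrestricted, as they are with unknown propagation delays or clock offsets. It is a worst-case bound, and particular delay distributions may be easier. Our constants are large and have not been optimized, so the results concern scaling with the tree, the loss rates, and the number of probes.

### D. Related Work

The closest result is [6, Theorem 4], which is asymptotic and optimizes within one family of estimators. Estimators of link delay distributions are developed in [5], [9], [10]. Bhamidi, Rajagopal, and Roch [3] recover the topology and delay moments from polylogarithmically many probes, for bounded delays without loss.

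Covariance matrix estimation with missing data is studied in [4], [11], [13]. Lounici [11] treats independently missing coordinates. The minimax rates of Cai and Zhang [4] are stated in terms of the smallest number of joint observations of two coordinates, which is typically zero in our main examples. Their estimator centers each coordinate using all of its observations, so the idea behind (1) is implicit there. Quadratic estimators that are insensitive to unknown means are classical [16], as is the variance calculation for averages over tuples [8]. Effective resistance is used to analyze linear estimators on trees in [1].

Our lower bound uses the two-point method [17] and Lyons' theorem on percolation and capacity [12]. The device of measuring a random set by intersecting it with an independent percolation comes from Pemantle and Peres [14] and Peres [15]. To our knowledge, the risk formula, the exponent $3/2$, and the transitions in Section VI are new.

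## II. Delay Trees With Loss

### A. Tree Model

We follow the notation of [6]. The tree has node set $V$, source $0$, and receivers $R$ at its leaves. Every other node is a *branch node* and has at least two children. Node $k$ has parent $f(k)$ and children $d(k)$, and link $k$ joins $f(k)$ to $k$. The receivers at or below $k$ form the set $R(k)$. The nearest common ancestor of $i$ and $j$ is $i\vee j$, with $i\vee i=i$.

### B. Delay and Loss Model

Link $k$ transmits a probe with probability $\alpha_k\in(0,1]$ and assigns it a delay with law $F_k$ on $[0,\infty)$. All transmission indicators and delays are independent. Let $X_k$ be the sum of the assigned delays from $0$ to $k$, and put

$$Z_k=X_k-\mathrm EX_k,\qquad s_k=\mathrm EZ_k^2,\qquad r_k=s_k-s_{f(k)}.$$

A probe reaches $k$ with probability $A_k$, the product of the transmission probabilities along the path. Out of $n$ probes, the expected number that do so is $N_k=nA_k$. The data are the set $\Omega$ of pairs $(m,i)$ such that probe $m$ reaches receiver $i$, and the delays $X_i^{(m)}$ for $(m,i)\in\Omega$.

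Fix $\kappa\ge4$ and numbers $\sigma_k$ with $\sigma_0=0$ and $\sigma_k>\sigma_{f(k)}$. Let $\mathcal F$ be the class of delay laws satisfying

$$s_k\le\sigma_k,\qquad \mathrm EZ_k^4\le\kappa\sigma_k^2\qquad\text{for all }k. \tag{2}$$

The second condition follows from the first if all links have kurtosis at most $\kappa$. Thus $\kappa=9$ covers exponential delays. The **minimax risk** of $s_k$ is

$$\mathcal R_n(s_k)=\inf_{\widehat s}\ \sup_{\mathcal F}\ \mathrm E(\widehat s-s_k)^2,$$

and $\mathcal R_n(r_k)$ is defined likewise. The infimum is over all estimators, including those that know $\alpha$ and $\sigma$.

### C. Capacity

Let $K$ be a function on the nodes that vanishes at $0$, is positive elsewhere, and is nondecreasing away from the source. The *energy* of a vector $w$ on $R$ is

$$\mathcal E_K(w)=\sum_{i,j\in R}w_iw_jK(i\vee j)=\sum_{v\ne0}\big(K(v)-K(f(v))\big)\Big(\sum_{i\in R(v)}w_i\Big)^2. \tag{3}$$

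The *capacity* $\mathrm{Cap}_K(S)$ of $S\subseteq R$ is the reciprocal of the least energy of a probability vector on $S$. We set $\mathrm{Cap}_K(\emptyset)=0$.

If $K$ is strictly increasing, give link $v$ the resistance $K(v)-K(f(v))$. By Thomson's principle, the capacity is the effective conductance between $0$ and $S$. The minimizing current is nonnegative, so the minimum is unchanged if signed vectors with sum 1 are allowed.

The kernel that governs our problem is

$$K_n(v)=\sigma_v\Big(\frac1{N_v}+\frac1{N_v^2}\Big). \tag{4}$$

Put $C_v=\mathrm{Cap}_{K_n}(R(v))$. For a branch node $k$, define

$$\Gamma_k(n)=\frac{N_k}{\sum_{\{c,c'\}\subseteq d(k)}C_cC_{c'}},$$

where the sum is over unordered pairs of distinct children. For a receiver, set $\Gamma_k(n)=0$. Finally, let $\Psi_0(n)=0$ and

$$\Phi_k(n)=\frac{\sigma_k^2}{N_k}+\Gamma_k(n),\qquad \Psi_k(n)=\min\{\sigma_k^2,\Phi_k(n)\}. \tag{5}$$

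The series and parallel laws give all these quantities in one pass up the tree.

## III. A Lower Bound on General Trees

Throughout, $\beta=10^{-4}$.

**Theorem 1:** For every tree, all $\alpha$ and $\sigma$ as above, every $n\ge1$, and every node $k\ne0$,

$$\mathcal R_n(s_k)\ge\beta\,\Psi_k(n),\qquad \mathcal R_n(r_k)\ge\beta\big(\Psi_k(n)+\Psi_{f(k)}(n)\big).$$

With $\beta/4$ in place of $\beta$, both bounds hold even in the subclass of $\mathcal F$ where $r_v>0$ and $s_v\ge\sigma_v/3$ for all $v\neq0$.

Thus the bound persists for trees that are canonical in the sense of [6], and whose cumulative variances are known in advance within a factor of three.

The proof moves a small amount of variance between link $k$ and its child links. What a child subtree reveals about one probe is then limited by the capacity of a random set: the receivers that get this probe and at least one other. This set is not an independent percolation, and a constant factor lost at each level of the tree would ruin the bound. The following estimate is uniform in the depth.

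**Lemma 1:** Let $k$ be a branch node and $c\in d(k)$. Condition on the set of probes reaching $k$, and suppose it has $M\ge2$ elements. Fix one of them. Let $B$ be the set of receivers in $R(c)$ that get this probe and at least one other. Then

$$\mathrm E\,\mathrm{Cap}_\sigma(B)\le4\max\{1,M/N_k\}\,\frac{C_c}{N_k}.$$

## IV. An Estimator That Attains the Bound

Let $k$ be a branch node. Call an array $W=(W_{mi,lj})$ **admissible** if it vanishes unless $(m,i),(l,j)\in\Omega$ and $i\vee j=k$, and if

$$\sum_mW_{mi,lj}=0,\qquad\sum_lW_{mi,lj}=0$$

for all values of the remaining indices. These constraints remove the unknown means from the statistic

$$T_W=\sum W_{mi,lj}X_i^{(m)}X_j^{(l)}.$$

Define

$$t(W)=\sum_{m,i,j}W_{mi,mj},\qquad q(W)=\sum_{m,l}\ \sum_{i,j,i',j'}|W_{mi,lj}|\,|W_{mi',lj'}|\,\sigma_{i\vee i'}\sigma_{j\vee j'},$$

$$J(W)=\sigma_k^2\,(t(W)-1)^2+q(W). \tag{6}$$

**Lemma 2:** If $W$ is admissible and is determined by $\Omega$, then throughout $\mathcal F$,

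$$\mathrm E[T_W\mid\Omega]=s_k\,t(W),\qquad \mathrm{Var}(T_W\mid\Omega)\le(\kappa+2)\,q(W).$$

Hence $\mathrm E(T_W-s_k)^2\le(\kappa+2)\,\mathrm EJ(W)$.

The function $J$ is convex and coercive, and does not involve the loss rates. We take $\widetilde s_k=T_W$ for an admissible minimizer $W$ of $J$. For a receiver $k$, let $\widetilde s_k$ be the sample variance of its delays, or $0$ if it has fewer than two. Put $\widetilde s_0=0$ and $\widetilde r_k=\widetilde s_k-\widetilde s_{f(k)}$.

**Theorem 2:** In the setting of Theorem 1, throughout $\mathcal F$,

$$\mathrm E(\widetilde s_k-s_k)^2\le7500(\kappa+2)\,\Psi_k(n),$$

$$\mathrm E(\widetilde r_k-r_k)^2\le15000(\kappa+2)\big(\Psi_k(n)+\Psi_{f(k)}(n)\big).$$

Theorems 1 and 2 give

$$\mathcal R_n(s_k)\asymp\Psi_k(n),\qquad\mathcal R_n(r_k)\asymp\Psi_k(n)+\Psi_{f(k)}(n), \tag{7}$$

with implied constants depending only on $\kappa$.

## V. Comparison With Pairwise Covariances

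Fix a branch node $k$. Let $n_{ij}$ be the number of probes received at both $i$ and $j$. When $n_{ij}\ge2$, let $\widehat v_{ij}$ be the unbiased sample covariance of their delays, as in [6, eq. (12)].

### A. Asymptotic Variance

Consider a fixed convex combination of the $\widehat v_{ij}$ with $i\vee j=k$. By [6, Theorem 4], if its weight vector is $\omega$, its asymptotic variance is $\omega\cdot G\omega$, where

$$G_{(ij),(i'j')}=\mathrm{Cov}(Z_iZ_j,Z_{i'}Z_{j'})\,\frac{\mathrm P[\text{reach }i,j,i',j']}{\mathrm P[\text{reach }i,j]\ \mathrm P[\text{reach }i',j']}. \tag{8}$$

**Theorem 3:** For every tree and all $\alpha$ and $\sigma$,

$$\sup_{\mathcal F}\ \min_\omega\ \omega\cdot G\omega\ \le\ \frac{12(\kappa+2)}\beta\ \liminf_{n\to\infty}\ n\,\mathcal R_n(s_k).$$

So neither adaptive weights nor nonlinear methods improve the worst-case asymptotic variance by more than a constant factor, however large or lossy the tree.

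### B. Number of Probes

Let $n^*(\varepsilon)$ be the least $n$ with $\mathcal R_n(s_k)\le\varepsilon^2\sigma_k^2$. Call an estimator **pairwise** if it depends on the data only through $\Omega$ and those $\widehat v_{ij}$ with $i\vee j=k$ that are defined. This allows weights that adapt to the loss pattern. Define $n^{\rm pair}(\varepsilon)$ in the same way as $n^*(\varepsilon)$, using only pairwise estimators.

**Theorem 4:** Let $0<\varepsilon<1/100$.

(i) There is an absolute constant $\Lambda_0$ such that, for every tree, all $\alpha$ and $\sigma$, and every branch node,

$$n^{\rm pair}(\varepsilon)\le\Lambda_0\,\kappa\,n^*(\varepsilon)^{3/2}.$$

(ii) Let node 1 be the only child of the source, with $\alpha_1=\sigma_1=1$. Let its children be $b\ge2$ receivers, each with $\alpha_i=1/b$ and $\sigma_i=2$. Then, for $k=1$,

$$\mathcal R_n(s_1)\asymp\min\Big\{1,\ \frac1n+\frac{b^2}{n^3}\Big\},\qquad n^*(\varepsilon)\asymp b^{2/3},\qquad n^{\rm pair}(\varepsilon)>b.$$

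The implied constants depend only on $\kappa$ and $\varepsilon$. Hence the exponent in (i) is optimal.

In this example the risk falls as $n^{-3}$ between $n=b^{2/3}$ and $n=b$. Estimation becomes accurate while most receivers have received nothing and, with high probability, no $\widehat v_{ij}$ with $i\ne j$ exists.

## VI. Probe Requirements on Balanced Trees

Let node 1, the only child of the source, be the top of a complete $b$-ary tree with $h$ further levels. Give every link transmission probability $\alpha$. Let $\sigma_v$ be the number of links from $0$ to $v$, so that links of variance at most 1 satisfy the first condition in (2). We estimate $r_1=s_1$.

**Theorem 5:** Fix $b\ge2$, $\alpha\in(0,1]$, $\kappa$, and $0<\varepsilon<1/100$. As $h\to\infty$,

$$n^*(\varepsilon)\asymp\begin{cases}1,&\alpha>b^{-1/2},\\ h^{4/3},&\alpha=b^{-1/2},\\ h^{2/3}(b\alpha^2)^{-2h/3},&b^{-2}<\alpha<b^{-1/2},\\ h^2(b\alpha)^{-2h},&\alpha\le b^{-2}.\end{cases}$$

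By contrast, $n^{\rm pair}(\varepsilon)>(b\alpha^2)^{-h}$. A convex combination of the $\widehat v_{ij}$ with fixed weights is undefined with probability at least $1/2$ whenever $n\le\alpha^{-2h}$.

Under mild loss, therefore, the estimator of Theorem 3 needs exponentially many probes before it can be computed, although a bounded number suffice. The value $\alpha=1/b$, below which individual probes die out, produces no transition.

## VII. Conclusion

We have determined, up to constant factors, the worst-case accuracy of delay-variance tomography on an arbitrary known tree with independent losses and delays and unknown means. For cumulative variances, this settles how far the estimators of [6] can be improved in the class (2). Their asymptotic variance is optimal up to a constant factor. With the best loss-dependent weights, their probe requirement can be reduced to its $2/3$ power on some trees, and by no greater power on any tree. Sharp constants remain open, as does the case of unknown topology.

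## Appendix: Proofs of Theorems

### Proof of Lemma 1

Let $\pi$ be positive and nonincreasing on the subtree rooted at $k$, with $\pi_k=1$. Keep each link $v$ below $k$ independently with probability $\pi_v/\pi_{f(v)}$. Let $\mathcal P[\pi]$ be the set of receivers that remain connected to $k$. The intersection of independent sets $\mathcal P[\pi]$ and $\mathcal P[\pi']$ has the law of $\mathcal P[\pi\pi']$. Lyons' theorem ([12]; see also [2, Sec. 4]) states that, for $S\subseteq R(k)$,

$$\mathrm{Cap}_{1/\pi}(S)\le\mathrm P\big[\mathcal P[\pi]\cap S\ne\emptyset\big]\le2\,\mathrm{Cap}_{1/\pi}(S). \tag{9}$$

Put $a_v=A_v/A_k$. A probe at $k$ reaches a set distributed as $\mathcal P[a]$. Let $\mathcal U$ be a union of at most $M$ independent copies of $\mathcal P[a]$, and put $\bar a_v=\min\{1,Ma_v\}$. We claim that, for every fixed $S\subseteq R(k)$,

$$\mathrm P[\mathcal U\cap S\ne\emptyset]\le\mathrm P\big[\mathcal P[\bar a]\cap S\ne\emptyset\big]. \tag{10}$$

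If $Ma_i\ge1$ for some $i\in S$, the right side is 1. Otherwise let $\Pi$ consist of the nodes $v$ below $k$ with $Ma_v<1\le Ma_{f(v)}$. The sets $S\cap R(v)$, $v\in\Pi$, partition $S$.

Let $h_v$ be the probability that a probe at $v$ reaches $S$. Then $\mathcal U$ misses $S\cap R(v)$ with probability at least $1-Ma_vh_v$. These events are decreasing in the independent transmission indicators, so they are positively correlated by Harris' inequality [7]. Hence

$$\mathrm P[\mathcal U\cap S=\emptyset]\ge\prod_{v\in\Pi}(1-Ma_vh_v).$$

In $\mathcal P[\bar a]$, the links above $\Pi$ are always kept, link $v\in\Pi$ is kept with probability $Ma_v$, and lower links have their original probabilities. The product therefore equals $\mathrm P[\mathcal P[\bar a]\cap S=\emptyset]$. This proves (10).

Now $B$ is distributed as $R(c)\cap\mathcal P[a]\cap\mathcal U$, with independent factors. Introduce a further independent set $\mathcal P[\sigma_k/\sigma]$. Apply the left side of (9), then (10) conditionally on the other factors, and then the right side of (9):

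$$\begin{aligned}\sigma_k\,\mathrm E\,\mathrm{Cap}_\sigma(B)&\le\mathrm P\big[R(c)\cap\mathcal P[a\sigma_k/\sigma]\cap\mathcal U\ne\emptyset\big]\\&\le\mathrm P\big[R(c)\cap\mathcal P[a\bar a\sigma_k/\sigma]\ne\emptyset\big]\\&\le2\sigma_k\,\mathrm{Cap}_{\sigma/(a\bar a)}(R(c)).\end{aligned}$$

With $\rho=\max\{1,M/N_k\}$ we have $\bar a_v\le\rho\min\{1,N_v\}$. Thus

$$\frac{\sigma_v}{a_v\bar a_v}\ge\frac{N_k\sigma_v}{\rho N_v\min\{1,N_v\}}\ge\frac{N_k}{2\rho}K_n(v).$$

The last capacity is therefore at most $2\rho C_c/N_k$. ∎

### Proof of Theorem 1

*1) Reduction to Gaussian delays.* Consider a model with centered Gaussian link delays $Y_v$, whose variances $r_v\ge0$ satisfy $s_v\le\sigma_v$. In addition, receiver $i$ has an offset $\theta_i\sim\mathcal N(0,\tau)$. The offsets are independent and are the same for all probes.

Let $\mathbb P$ and $\mathbb P'$ be the laws of the data in two such models. Suppose a target $\gamma$, either some $s_v$ or some $r_v$, differs between them by $\delta$. We claim that

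$$\mathcal R_n(\gamma)\ge\tfrac14\delta^2\big(1-\mathrm{TV}(\mathbb P,\mathbb P')\big). \tag{11}$$

To see this, take a large $\lambda$, clip each offset to $[-\lambda/2,\lambda/2]$, and put $\theta_v=0$ at nonreceivers. Give link $v$ the nonnegative delay $(\lambda+\theta_v+Y_v)^+$. For fixed $\theta$, its variance is at most $r_v$, since $x\mapsto x^+$ is 1-Lipschitz. After centering, it converges to $Y_v$ in $L^4$ as $\lambda\to\infty$, uniformly in $\theta$. Since $\kappa>3$, these laws lie in $\mathcal F$ for large $\lambda$.

We obtain two priors on $\mathcal F$, whose target values converge uniformly to those of the Gaussian models. With probability tending to 1, no clipping or truncation occurs in $n$ probes. The data then differ from the Gaussian data by a deterministic shift common to both models.

We may assume that the estimator is bounded. Its Bayes risk, averaged over the two priors, is then at least the right side of (11) minus $o(1)$, because $x^2+(x-\delta)^2\ge\delta^2/2$. This proves (11).

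We will use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the bound $x-\log(1+x)\le x^2$ for $x\ge-1/2$.

*2) The first term of (5).* Put $\Psi_k'=\sigma_k^2\min\{1,1/N_k\}$ and $\delta^2=\Psi_k'/4$. Take $\tau=0$, let all links other than $k$ have variance zero, and compare $r_k=\sigma_k-\delta$ with $r_k=\sigma_k$. On average $N_k$ probes cross link $k$, so $\mathrm{KL}\le N_k\delta^2/(2\sigma_k^2)\le1/8$. By (11),

$$\mathcal R_n(s_k),\ \mathcal R_n(r_k)\ \ge\ \Psi_k'/32. \tag{12}$$

*3) Moving variance across a branch node.* Let $k$ be a branch node with $N_k\ge1$. For $0\le\delta\le\sigma_k/2$, let $\mathbb P_\delta$ be the Gaussian model with $s_k=\delta$, with $s_v=\sigma_v$ strictly below $k$, and with $s_v=0$ elsewhere. Passing from $\mathbb P_0$ to $\mathbb P_\delta$ changes $s_k$, $r_k$, and each $r_c$ with $c\in d(k)$ by $\delta$ in absolute value. Receivers outside $R(k)$ see only their own offsets and can be ignored.

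Condition on all transmission indicators. The delays observed in $R(k)$ are centered Gaussian with covariance $\Sigma+\delta\Delta$. The matrix $\Sigma$ is positive definite and block diagonal, with one block for each $c\in d(k)$:

$$\Sigma_c(mi,lj)=\mathbf 1[m=l]\,\sigma_{i\vee j}+\tau\,\mathbf 1[i=j].$$

Let $U_c$ be the matrix with entries $U_c(mi,l)=\mathbf 1[m=l]$, with rows indexed by the observations in $R(c)$ and columns by probes. Then $\Delta$ has zero diagonal blocks and off-diagonal blocks $U_cU_{c'}^T$.

In the positive semidefinite order, (3) gives $\Sigma_c\ge\sigma_kU_cU_c^T$. Also $\Delta\ge-\bigoplus_cU_cU_c^T$. So all eigenvalues $x$ of $\delta\Sigma^{-1/2}\Delta\Sigma^{-1/2}$ are at least $-1/2$. The conditional divergence of $\mathbb P_\delta$ from $\mathbb P_0$ is

$$\frac12\sum_x\big(x-\log(1+x)\big)\le\frac{\delta^2}2\,\mathrm{tr}\big[(\Sigma^{-1}\Delta)^2\big]=\delta^2\sum_{\{c,c'\}}\mathrm{tr}(P_cP_{c'}), \tag{13}$$

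where $P_c=U_c^T\Sigma_c^{-1}U_c$, and $P_c=0$ if $R(c)$ observes nothing. As $\tau\to\infty$, $P_c$ decreases to a positive semidefinite limit $Q_c$.

*4) Two properties of $Q_c$.* The vector $U_c\mathbf 1$ is the all-ones vector on the observations. By Cauchy–Schwarz, the offset term gives $\Sigma_c\ge(\tau/\#R(c))\,\mathbf 1\mathbf 1^T$. Hence $\mathbf 1^TP_c\mathbf 1\le\#R(c)/\tau$, and so

$$Q_c\mathbf 1=0. \tag{14}$$

Next let $B_m$ be the set of receivers in $R(c)$ that get probe $m$ and at least one other. We have

$$P_c(m,m)=\max_w\Big\{2\sum_iw_{mi}-w^T\Sigma_cw\Big\},$$

where $w$ is supported on the observations in $R(c)$. Moreover,

$$w^T\Sigma_cw=\sum_l\mathcal E_\sigma(w_{l\cdot})+\tau\sum_i\Big(\sum_lw_{li}\Big)^2\ge\mathcal E_\sigma(w_{m\cdot})+\tau\sum_{i\notin B_m}w_{mi}^2.$$

Since $\mathcal E_\sigma$ is positive definite, letting $\tau\to\infty$ gives

$$Q_c(m,m)\le\max_{\operatorname{supp}y\subseteq B_m}\Big\{2\sum_iy_i-\mathcal E_\sigma(y)\Big\}=\mathrm{Cap}_\sigma(B_m). \tag{15}$$

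*5) Averaging over losses.* Now condition only on the set $\mathcal M$ of probes reaching $k$, and put $M=\#\mathcal M$. The $Q_c$ are then independent and vanish outside $\mathcal M\times\mathcal M$. Their laws are invariant under permutations of $\mathcal M$.

If $M\le1$, they vanish by (14). If $M\ge2$, symmetry and (14) give, on $\mathcal M\times\mathcal M$,

$$\mathrm E[Q_c\mid\mathcal M]=p_c\,\frac M{M-1}\Big(I-\frac{\mathbf 1\mathbf 1^T}M\Big),$$

where $p_c$ is the common diagonal entry. By (15) and Lemma 1, $p_c\le4\rho C_c/N_k$, with $\rho=\max\{1,M/N_k\}$. Thus, for $c\ne c'$,

$$\mathrm E[\mathrm{tr}(Q_cQ_{c'})\mid\mathcal M]=\frac{M^2}{M-1}\,p_cp_{c'}\le\frac{32M\rho^2}{N_k^2}\,C_cC_{c'}.$$

The variable $M$ is binomial with mean $N_k\ge1$. Hence $\mathrm EM^3\le N_k^3+3N_k^2+N_k\le5N_k^3$, and $\mathrm E[M\rho^2]\le6N_k$. The loss patterns are finite in number and have the same law in both models. Averaging (13) therefore gives

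$$\limsup_{\tau\to\infty}\mathrm{KL}(\mathbb P_\delta\|\mathbb P_0)\le192\,\delta^2/\Gamma_k(n).$$

Put $\Psi_k''=\min\{\sigma_k^2,\Gamma_k(n)\}$ and $\delta^2=\Psi_k''/400$. For large $\tau$ the divergence is below $1/2$. By (11),

$$\mathcal R_n(s_k),\ \mathcal R_n(r_k),\ \mathcal R_n(r_c)\ \ge\ \Psi_k''/3200,\qquad c\in d(k). \tag{16}$$

*6) Combining the bounds.* Set $\Psi_k''=0$ if $k$ is a receiver or $N_k<1$. In all cases $\Psi_k\le\Psi_k'+\Psi_k''$. Also $\Psi_{f(k)}'\le\Psi_k'$ when $f(k)\ne0$. Hence (12) and (16) give

$$\Psi_k\le3232\,\mathcal R_n(s_k),\qquad\Psi_k+\Psi_{f(k)}\le6464\,\mathcal R_n(r_k).$$

For the last assertion, construct the same Gaussian pairs with $\sigma/2$ in place of $\sigma$. This divides $\Psi$ by 4. Then add to every link $v$ an independent centered Gaussian delay of variance $(\sigma_v-\sigma_{f(v)})/2$. The addition can be simulated from the data, so it does not increase total variation. It leaves the differences between targets unchanged. The resulting models have $r_v>0$ and $\sigma_v/2\le s_v\le\sigma_v$, so the priors of step 1 lie in the stated subclass for large $\lambda$. ∎

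### Proof of Lemma 2

Admissibility lets us replace $X$ by $Z$ in $T_W$. Distinct probes are independent, and $\mathrm EZ_iZ_j=s_k$ when $i\vee j=k$. This gives the conditional mean.

The matrix $(\sigma_{i\vee i'}\sigma_{j\vee j'})$ is positive semidefinite with nonnegative entries. So $q$ is convex and is increasing in the absolute values of the entries of $W$. It is also invariant under transposition. We may therefore replace $W$ by $(W+W^T)/2$ and assume that it is symmetric.

Let $T_{ml}$ and $q_{ml}$ be the parts of $T_W$ and $q(W)$ with probe indices $(m,l)$. The $T_{ml}$ with $m\le l$ are uncorrelated. For $m\ne l$, independence and (2) give $\mathrm{Var}\,T_{ml}\le q_{ml}$.

When $i\vee j=i'\vee j'=k$, the four paths share exactly the links from $0$ to $k$. Thus

$$\mathrm{Cov}(Z_iZ_j,Z_{i'}Z_{j'})=s_{i\vee i'}s_{j\vee j'}+s_{i\vee j'}s_{j\vee i'}+\chi_k, \tag{17}$$

where $\chi_k\le\kappa\sigma_k^2$ is the fourth cumulant of $X_k$. By symmetry of $W$, and since $\sigma_v\ge\sigma_k$ at and below $k$,

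$$\mathrm{Var}\,T_{mm}\le2q_{mm}+\kappa\sigma_k^2\Big(\sum_{i,j}W_{mi,mj}\Big)^2\le(\kappa+2)\,q_{mm}.$$

The total variance is at most $(\kappa+2)\sum_mq_{mm}+4\sum_{m<l}q_{ml}\le(\kappa+2)\,q(W)$. ∎

### Proof of Theorem 2

The bound for $\widetilde r_k$ follows from those for $\widetilde s_k$ and $\widetilde s_{f(k)}$.

Suppose first that $k$ is a receiver with $M$ observations. For $M\ge2$, the sample variance is unbiased with variance at most $(\kappa+1)\sigma_k^2/M$. So for every $M\ge0$, the conditional mean square error is at most $2\kappa\sigma_k^2/(M+1)$. Since $\mathrm E[1/(M+1)]\le\min\{1,1/N_k\}$, the claim follows.

Now let $k$ be a branch node. By Lemma 2, it suffices to exhibit an admissible $W$ with $\mathrm EJ(W)\le7500\,\Psi_k$. This comparison array may depend on $\alpha$. Since $J(0)=\sigma_k^2$, we may assume that $N_k\ge3$ and $\Psi_k=\Phi_k$.

*1) Splitting the children.* We show the following whenever $N_k\ge1$. The set $d(k)$ can be split into two nonempty parts, with probability vectors $\mu$ and $\nu$ on the receivers below the respective parts, such that

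$$N_k\,\mathcal E_{K_n}(\mu)\,\mathcal E_{K_n}(\nu)\le12\,\Phi_k(n). \tag{18}$$

Put $x_c=K_n(k)C_c\le1$. Let $x$ and $x'$ be the sums of the $x_c$ over the two parts, and choose the split that maximizes $p=xx'$. Comparison with a uniformly random split gives $p\ge\frac12\sum_{\{c,c'\}}x_cx_{c'}>0$. Also $|x-x'|\le1$, since otherwise moving one child out of the heavier part increases $p$. Hence $x+x'\le\sqrt{1+4p}\le1+2p$.

Within each part, mix the minimum-energy vectors of the sets $R(c)$ with weights proportional to $C_c$. The resulting energies are at most $K_n(k)(1+1/x)$ and $K_n(k)(1+1/x')$. Their product is at most

$$K_n(k)^2\Big(3+\frac2p\Big)\le3K_n(k)^2+\frac4{\sum_{\{c,c'\}}C_cC_{c'}}.$$

Since $K_n(k)\le2\sigma_k/N_k$, this gives (18).

*2) Averaging over triples.* Put $\eta_i^m=\mathbf 1[(m,i)\in\Omega]/A_i$ and

$$H_\mu(m,l)=\sum_i\mu_i\,\eta_i^m\eta_i^l\,\big(X_i^{(m)}-X_i^{(l)}\big).$$

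Take disjoint sets $I_0,I_1,I_2$ of $g=\lfloor n/3\rfloor\ge n/5$ probes each. Let $W$ be the coefficient array of

$$\frac{A_k}{g^3}\sum_{m\in I_0,\ l\in I_1,\ l'\in I_2}H_\mu(m,l)\,H_\nu(m,l'). \tag{19}$$

It is admissible, and

$$t(W)=\frac{A_k}{g^3}\sum_{m,l,l'}\sum_{i,j}\mu_i\nu_j\,\eta_i^m\eta_i^l\eta_j^m\eta_j^{l'}.$$

Let $i,i'$ lie in the support of $\mu$ and $j,j'$ in that of $\nu$. Write $u=i\vee i'$ and $v=j\vee j'$. Given that a probe reaches $k$, its losses in the two parts are independent. So, for a single probe, $\mathrm E\eta_i=\mathrm E\eta_j=1$ and

$$\mathrm E\eta_i\eta_{i'}=\frac1{A_u},\quad\mathrm E\eta_j\eta_{j'}=\frac1{A_v},\quad\mathrm E\eta_i\eta_j=\frac1{A_k},\quad\mathrm E\eta_i\eta_{i'}\eta_j\eta_{j'}=\frac1{A_kA_uA_v}. \tag{20}$$

In particular, $\mathrm E\,t(W)=1$.

*3) Bounding $\mathrm EJ(W)$.* Write $\langle\cdot\rangle$ for summation against $\mu_i\mu_{i'}\nu_j\nu_{j'}$, and put $g_w=gA_w$ for each node $w$. Expand $\mathrm{Var}\,t(W)$ and $\mathrm Eq(W)$ over pairs of triples. Let $e=(e_0,e_1,e_2)\in\{0,1\}^3$ record the positions in which the two triples agree.

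The fraction of pairs with pattern $e$ is at most $g^{-e_0-e_1-e_2}$. By (20), this fraction, multiplied by $A_k^2$ and by the expected product of the eight factors $\eta$, is at most

$$L_e=\Big(\frac{g_k}{g_ug_v}\Big)^{e_0}g_u^{-e_1}g_v^{-e_2}.$$

Pairs with $e=0$ are independent and contribute nothing to $\mathrm{Var}\,t(W)$. A triple $(m,l,l')$ contributes to the probe-index blocks $\{m,l\}\times\{m,l'\}$ of $W$. Two triples therefore share $(e_0+e_1)(e_0+e_2)$ blocks in $q(W)$. Using $\sigma_k^2\le\sigma_u\sigma_v$, we obtain

$$\mathrm EJ(W)\le\Big\langle\sigma_u\sigma_v\sum_{e\ne0}\big[1+(e_0+e_1)(e_0+e_2)\big]L_e\Big\rangle.$$

The inner sum equals

$$\frac{g_k}{g_ug_v}\Big(2+\frac3{g_u}+\frac3{g_v}+\frac5{g_ug_v}\Big)+\frac1{g_u}+\frac1{g_v}+\frac2{g_ug_v}.$$

Since $g_u,g_v\le g_k$, this is at most $5g_k(g_u^{-1}+g_u^{-2})(g_v^{-1}+g_v^{-2})$. Finally, $K_g\le(n/g)^2K_n$ and $n/g\le5$. Hence

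$$\mathrm EJ(W)\le5g_k\,\mathcal E_{K_g}(\mu)\,\mathcal E_{K_g}(\nu)\le625\,N_k\,\mathcal E_{K_n}(\mu)\,\mathcal E_{K_n}(\nu)\le7500\,\Phi_k(n).\qquad∎$$

### Proof of Theorem 3

Take any $n$ with $N_k\ge1$, choose $\mu,\nu$ as in (18), and put $\omega_{ij}=\mu_i\nu_j$. By (20), the ratio of probabilities in (8) is $A_k/(A_uA_v)$. By (17), the covariance is $s_us_v+s_k^2+\chi_k\le(\kappa+2)\sigma_u\sigma_v$. Since $\sigma_w/A_w\le nK_n(w)$,

$$\omega\cdot G\omega\le(\kappa+2)\,nN_k\,\mathcal E_{K_n}(\mu)\,\mathcal E_{K_n}(\nu)\le12(\kappa+2)\,n\Phi_k(n).$$

From $K_n\le K_1/n$ we get $\Phi_k(n)\le\Phi_k(1)/n$. Thus $\Psi_k(n)=\Phi_k(n)$ for large $n$, and Theorem 1 completes the proof. ∎

### Proof of Theorem 4

(i) Let $n=n^*(\varepsilon)$. Since $\varepsilon^2<\beta$, Theorem 1 gives $\Phi_k(n)\le\varepsilon^2\sigma_k^2/\beta<\sigma_k^2$. In particular $N_k>1$. Choose $\mu,\nu$ as in (18) for this $n$.

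Now send $g=\lambda n$ probes, where $\lambda=\lceil\Lambda\sqrt n\rceil$ and $\Lambda=624(\kappa+2)/\beta$. Let $W$ be the admissible coefficient array of

$$T_W=\frac{A_k^2}{g(g-1)}\sum_{m<l}H_\mu(m,l)H_\nu(m,l)=\sum_{i,j}\mu_i\nu_j\,\frac{A_k^2\,n_{ij}(n_{ij}-1)}{A_i^2A_j^2\,g(g-1)}\,\widehat v_{ij}.$$

Terms with $n_{ij}<2$ are zero. The weights on the right sum to $t=t(W)$, and $\mathrm Et=1$.

Expand as in the proof of Theorem 2. Two uniformly chosen pairs of probes share exactly $o\in\{1,2\}$ probes with probability at most $4g^{-o}$. They then share $o^2$ blocks. By (20), $A_k^4$ times the expected product of the factors $\eta$ is $(A_k/(A_uA_v))^o$. The quantity $t$ is an average over pairs, while $W$ is one half of such an average.

With $N_w=nA_w$ as before and $y=N_k/(N_uN_v)$, this gives

$$\begin{aligned}\mathrm EJ(W)&\le\Big\langle\sigma_u\sigma_v\sum_{o=1}^24\Big(1+\frac{o^2}4\Big)\Big(\frac y\lambda\Big)^o\Big\rangle\\&\le\Big(\frac5\lambda+\frac{8N_k}{\lambda^2}\Big)N_k\,\mathcal E_{K_n}(\mu)\,\mathcal E_{K_n}(\nu)\le\frac{156}\Lambda\,\Phi_k(n).\end{aligned}$$

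Estimate $s_k$ by the convex combination $T_W/t$, clipped to $[0,\sigma_k]$, or by $0$ if $t=0$. When $t\ge1/2$, the error is at most $2|T_W-s_kt|$. Otherwise it is at most $2\sigma_k|t-1|$. By Lemma 2, the risk is at most $4(\kappa+2)\,\mathrm EJ(W)\le\varepsilon^2\sigma_k^2$. The number of probes used is at most $2\Lambda n^{3/2}$.

(ii) Here $1/C_i=2(b/n+b^2/n^2)$, so

$$\Phi_1(n)=\frac1n+\frac{8b}{(b-1)n}\Big(1+\frac bn\Big)^2\asymp\frac1n+\frac{b^2}{n^3}.$$

Theorems 1 and 2, with $\varepsilon^2<\beta$, give the first two claims.

For $n\le b$, the probability that some pair $i\ne j$ has $n_{ij}\ge2$ is at most $\binom b2\binom n2b^{-4}\le1/4$. Outside this event a pairwise estimator depends only on $\Omega$, whose law does not depend on the delays. The class $\mathcal F$ contains laws with $s_1=0$ and with $s_1=1$. So the worst-case risk is at least $\frac34\cdot\frac14>\varepsilon^2$. ∎

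### Proof of Theorem 5

Let $c\in d(1)$. By convexity and symmetry, the uniform vector minimizes the energy on $R(c)$. Choose two receivers in $R(c)$ independently and uniformly. For $1\le j\le h$, their nearest common ancestor lies $j$ levels below node 1 with probability between $b^{1-j}/2$ and $b^{1-j}$. At that level $\sigma_v=j+1$ and $N_v=n\alpha^{j+1}$. Put $S_p=\sum_{j=1}^hj(b\alpha^p)^{-j}$. Then

$$\frac1{C_c}\asymp\frac{S_1}n+\frac{S_2}{n^2},\qquad\Phi_1(n)\asymp\frac{S_1^2}n+\frac{S_2^2}{n^3}.$$

By Theorems 1 and 2, $n^*(\varepsilon)\asymp S_1^2+S_2^{2/3}$.

The sum $S_p$ has order $1$, $h^2$, or $h(b\alpha^p)^{-h}$, according as $b\alpha^p$ is greater than, equal to, or less than 1. Moreover, $(b\alpha)^{-2}\ge(b\alpha^2)^{-2/3}$ exactly when $\alpha\le b^{-2}$. These facts give the four cases.

Finally, a given pair with $i\vee j=1$ has $n_{ij}\ge2$ with probability at most $n^2\alpha^{4h}/2$. This proves the assertion about fixed weights. There are at most $b^{2h}/2$ such pairs. So for $n\le(b\alpha^2)^{-h}$, none has $n_{ij}\ge2$ with probability at least $3/4$, and the argument for Theorem 4(ii) applies. ∎
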